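\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_{n}}
\begin{document}

\title[Weighted sums and integrals of random fields]{A short way to compare weighted sums and integrals of long-range dependent fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Alodat and Olenko that normalised weighted sums and integrals of the $m$-th Hermite polynomial of a Gaussian field on $\R^{n}$ are asymptotically equal in mean square. The field is homogeneous and isotropic, its covariance varies regularly with index $-\alpha\in(-n/m,0)$, and the rescaled weights converge uniformly to a Riemann integrable function. The original proof uses the convergence of Riemann sums of this function without stating it. We show that, for bounded measurable limit weights, this convergence is necessary and sufficient for the conclusion, and that it can fail if $n\geq2$. The argument also applies to Jordan-measurable windows.
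\end{abstract}
\maketitle

\section{Introduction}
Spatial phenomena are often modelled by random fields with a continuous parameter, although they are recorded on a grid. Many statistics therefore come in two versions, an integral over an observation window and a sum over its lattice points. It is useful to know when a limit theorem for one version carries over to the other.

Under long-range dependence such limits need not be Gaussian. Rosenblatt~\cite{ros} found the first example. Taqqu~\cite{taq} and Dobrushin and Major~\cite{dm} developed the theory for non-linear functions of arbitrary Hermite rank. Integrals of isotropic fields over growing sets are treated in~\cite{il,lo}.

Leonenko and Taufer~\cite[Lemma~1]{lt} compared weighted sums and integrals for Gaussian processes with the covariance $(1+t^{2})^{-\alpha/2}$. Alodat and Olenko~\cite[Theorems~3 and~4]{ao} extended this comparison to fields with regularly varying covariances observed on rectangles. In~\cite{ao2} they considered windows bounded by piecewise smooth graphs, under an additional assumption on the spectral density. The proof in~\cite{ao} is written for the plane. It removes the boundary strips and expands the mean-square difference into an integral, a mixed term and a sum. Each of the three is rescaled, split further and evaluated asymptotically in terms of one singular integral. The three asymptotic expressions cancel at the end.

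In this paper we make the cancellation before integrating. Rounding two points to the lattice changes their difference by a bounded vector, and a bounded shift changes a regularly varying covariance by a negligible fraction of its value at large distances. This gives one pointwise inequality, which we integrate. No limit of the separate terms has to be found, and no Riemann sums of singular kernels appear. The boundary needs no variance estimate of its own, and all dimensions are treated together. Writing a sum as the integral of a step function is a standard device, see, for example,~\cite{bt,gks}, and it also occurs in~\cite{ao}. Apart from the covariance formula for Hermite polynomials, the proof uses only two textbook facts about slowly varying functions.

One point about the statement needs care. In~\cite{ao} the limit weight $g^{*}$ is treated as bounded, but the sense in which the weight is integrable is not specified. For locally Riemann integrable weights, Theorem~\ref{main} below is the result of~\cite{ao} with two of its hypotheses removed. For merely measurable weights that result is false when $n\geq2$, see Example~\ref{ex}. Theorem~\ref{crit} shows that, for bounded measurable $g^{*}$, it holds exactly when the Riemann sums of $g^{*}$ over subrectangles of the limit window converge to the integrals. Thus, in the setting of~\cite{ao}, we prove the result in every case in which it is true.

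Section~2 fixes the notation and recalls the facts that we use. Section~3 contains the short proof. Measurable weights and non-rectangular windows are the subject of Section~4, and Section~5 lists some further questions.

\section{Long-range dependent random fields and slowly varying functions}
We write $\Vert\cdot\Vert$ for the Euclidean norm in $\R^{n}$, $n\geq1$, $|A|$ for the Lebesgue measure of a set $A$, and $\chi_{A}$ for its indicator. Put $\one=(1,\dots,1)$ and $[0,b)=\prod_{l=1}^{n}[0,b_{l})$ for $b\in[0,\infty)^{n}$. The integer part $[t]$ of a vector $t$ is taken coordinatewise. An integral with no indicated domain is over the whole space.

\begin{definition}
A positive measurable function $L$ on $(0,\infty)$ varies slowly at infinity if $L(tr)/L(r)\to1$, as $r\to\infty$, for each $t>0$.
\end{definition}

We need the uniform convergence theorem and Karamata's theorem.

\begin{theorem}\label{sv}{\rm\cite[Theorem~1.2.1, Propositions~1.3.6 and~1.5.8]{bgt}}
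Let $\ell$ vary slowly at infinity, and let $r\to\infty$.
\begin{itemize}
\item[(i)] $\ell(tr)/\ell(r)\to1$ uniformly for $t$ in compact subsets of $(0,\infty)$.
\item[(ii)] If $\gamma>0$ and $\ell$ is bounded on bounded subsets of $(0,\infty)$, then
\[
\int_{0}^{r}s^{\gamma-1}\ell(s)\,ds\sim\frac{r^{\gamma}\ell(r)}{\gamma}\to\infty.
\]
\end{itemize}
\end{theorem}

The class of fields is the same as in~\cite{ao}.

\begin{assumption}\label{a1}
The real Gaussian field $\xi(x)$, $x\in\R^{n}$, is measurable, mean-square continuous, homogeneous and isotropic. It has mean $0$, variance $1$ and the covariance
\[
B(x)=\E\,\xi(0)\xi(x)=\Vert x\Vert^{-\alpha}L(\Vert x\Vert),\quad x\neq0,
\]
where $\alpha>0$ and $L$ varies slowly at infinity.
\end{assumption}

Fix an integer $m\geq1$. Let $H_{m}(y)=(-1)^{m}e^{y^{2}/2}\frac{d^{m}}{dy^{m}}e^{-y^{2}/2}$ be the $m$-th Hermite polynomial, and put $\eta(x)=H_{m}(\xi(x))$. Then, see~\cite[Section~2.1]{il},
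\begin{equation}\label{cov}
\E\,\eta(s)\eta(t)=R(s-t),\quad\text{where}\quad R(x)=m!\,B^{m}(x).
\end{equation}
The function $R$ is continuous and $0<R\leq m!$. Since $B\leq1$, we have $L(r)\leq r^{\alpha}$, so both parts of Theorem~\ref{sv} apply to $\ell=L^{m}$. Denote
\[
V(T)=T^{n-\alpha m}L^{m}(T).
\]
If $\alpha m<n$, then polar coordinates and part (ii) with $\gamma=n-\alpha m$ give, for each $c>0$,
\begin{equation}\label{kar}
\int_{\Vert x\Vert\leq cT}R(x)\,dx\sim m!\,V(T)\int_{\Vert x\Vert\leq c}\frac{dx}{\Vert x\Vert^{\alpha m}}\to\infty,\quad T\to\infty.
\end{equation}

\section{Asymptotic equivalence of weighted functionals}
Let $T_{1},\dots,T_{n}>0$ and $T=\max(T_{1},\dots,T_{n})$. Consider the rectangles
\[
\Pi=\prod_{l=1}^{n}[0,T_{l}),\qquad \Pi'=\prod_{l=1}^{n}\big[0,[T_{l}]\big).
\]
This section deals with the normalised mean-square difference
\[
D=\frac{\E\Big[\int_{\Pi}g(t)H_{m}(\xi(t))\,dt-\sum_{i\in\Pi'\cap\Z^{n}}g(i)H_{m}(\xi(i))\Big]^{2}}{T^{2n-\alpha m}g^{2}(T\one)L^{m}(T)},
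\]
which is the ratio studied in~\cite[Theorems~3 and~4]{ao}.

\begin{assumption}\label{a2}
The non-random function $g:[0,\infty)^{n}\to\R$ is measurable, $g(T\one)\neq0$ for large $T$, and there is a bounded function $g^{*}$ on $[0,1]^{n}$ such that
\[
\varepsilon_{T}=\sup_{u\in[0,1]^{n}}\left|\frac{g(Tu)}{g(T\one)}-g^{*}(u)\right|\to0,\quad T\to\infty.
\]
\end{assumption}

\begin{remark}
This is Assumption~{\rm4} of~{\rm\cite{ao}} without its requirement that the denominator of $D$ tend to infinity. We have made explicit the measurability of $g$ and the boundedness of $g^{*}$. The latter is asserted in~{\rm\cite[Remark~1]{ao}} and used throughout the proof there.
\end{remark}

\begin{remark}
Suppose that $g$ is Riemann integrable on every cube $[0,T]^{n}$, for instance continuous. Then $g^{*}$ is a uniform limit of Riemann integrable functions, so it is automatically bounded and Riemann integrable.
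\end{remark}

\begin{theorem}\label{main}
Let Assumptions~{\rm\ref{a1}} and~{\rm\ref{a2}} hold, $0<\alpha<n/m$, and let $g^{*}$ be Riemann integrable. Then $D\to0$ as $T\to\infty$.
\end{theorem}

In contrast to~\cite{ao}, the ratios $T_{l}/T$ need not converge. The probabilistic part of the proof is the following lemma.

\begin{lemma}\label{lem}
Let Assumption~{\rm\ref{a1}} hold, $0<\alpha<n/m$, and let $M,c>0$ be fixed. For each large $T$, let $p$ and $q$ be measurable functions, depending on $T$, that satisfy $|p|,|q|\leq M$ and vanish outside a cube $Q$ of diameter $cT$. Put
\[
h=p-q,\qquad Y(t)=p(t)\eta(t)-q(t)\eta([t]).
\]
Then, as $T\to\infty$,
\begin{equation}\label{key}
\E\Big[\int Y(t)\,dt\Big]^{2}=\iint h(s)h(t)R(s-t)\,ds\,dt+o\big(T^{n}V(T)\big).
\end{equation}
If, moreover, $\int|h(t)|\,dt=o(T^{n})$, then the left-hand side is $o(T^{n}V(T))$.
\end{lemma}

\begin{proof}
Consider the bounded continuous function
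\[
\omega(x)=\max_{z\in[-1,1]^{n}}|R(x+z)-R(x)|.
\]
By~\eqref{cov},
\begin{align*}
\E\,Y(s)Y(t)={}&p(s)p(t)R(s-t)-p(s)q(t)R(s-[t])\\
&-q(s)p(t)R([s]-t)+q(s)q(t)R([s]-[t]).
\end{align*}
The last three arguments of $R$ differ from $s-t$ by vectors in $[-1,1]^{n}$. Replacing each of them by $s-t$, we get
\begin{equation}\label{point}
\big|\E\,Y(s)Y(t)-h(s)h(t)R(s-t)\big|\leq3M^{2}\omega(s-t).
\end{equation}
Integrate over $Q\times Q$. Fubini's theorem applies since $\E\,Y^{2}(t)\leq4M^{2}m!$. Hence the remainder in~\eqref{key} is at most
\[
3M^{2}(cT)^{n}\int_{\Vert x\Vert\leq cT}\omega(x)\,dx
\]
in absolute value. As $\Vert x\Vert\to\infty$, the ratio $\Vert x+z\Vert/\Vert x\Vert$ tends to $1$ uniformly in $z\in[-1,1]^{n}$. So, by Theorem~\ref{sv}(i), for every $\delta>0$ we have $\omega\leq\delta R$ outside a fixed ball. This ball contributes $O(1)$ to the last integral, which is therefore $o(V(T))$ by~\eqref{kar}. This proves~\eqref{key}.

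The double integral in~\eqref{key} is at most $2M\int|h(t)|\,dt\int_{\Vert x\Vert\leq cT}R(x)\,dx$ in absolute value, so the second assertion also follows from~\eqref{kar}.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{main}}]
Apply Lemma~\ref{lem} with $Q=[0,T]^{n}$, $M=1+\sup|g^{*}|$ and
\begin{equation}\label{pq}
p(t)=\frac{g(t)}{g(T\one)}\chi_{\Pi}(t),\qquad q(t)=\frac{g([t])}{g(T\one)}\chi_{\Pi'}(t).
\end{equation}
The set $\Pi'$ is the disjoint union of the cubes $i+[0,1)^{n}$, $i\in\Pi'\cap\Z^{n}$. Therefore $D=\E[\int Y(t)\,dt]^{2}/(T^{n}V(T))$, and it remains to check that $\int|h(t)|\,dt=o(T^{n})$. Since $|\Pi\setminus\Pi'|\leq nT^{n-1}$, the substitution $t=Tu$ gives
\[
\frac{1}{T^{n}}\int|h(t)|\,dt\leq\frac{nM}{T}+2\varepsilon_{T}+\int_{[0,1]^{n}}\big|g^{*}(u)-g^{*}([Tu]/T)\big|\,du.
\]
The last integral tends to $0$ by bounded convergence, because a Riemann integrable function is continuous almost everywhere.
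\end{proof}

\begin{remark}
In~{\rm\cite{ao}} the boundary strips are estimated by means of $|B|\leq1$. In dimension $n$ this yields the bound $O(T^{\alpha m-2}L^{-m}(T))$, which is not sufficient when $2<\alpha m<n$. Above, the strips enter only through their volume, so the whole range $0<\alpha m<n$ is covered.
\end{remark}

\section{Measurable weights and applications}
This section is not needed for Theorem~\ref{main}. We use Lemma~\ref{lem} first to find the exact regularity that the weight must have, and then to treat more general windows.

\begin{theorem}\label{crit}
Let Assumptions~{\rm\ref{a1}} and~{\rm\ref{a2}} hold and $0<\alpha<n/m$. Let $(T_{1},\dots,T_{n})$ run through a sequence along which $T\to\infty$ and $T_{l}/T\to a_{l}$, $l=1,\dots,n$. Then $D\to0$ if and only if, along the same sequence,
\begin{equation}\label{riem}
\frac{1}{T^{n}}\sum_{i\in[0,Tb)\cap\Z^{n}}g^{*}(i/T)\to\int_{[0,b)}g^{*}(u)\,du\quad\text{for all }b\in\prod_{l=1}^{n}[0,a_{l}].
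\end{equation}
\end{theorem}

\begin{proof}
Take $p$ and $q$ from~\eqref{pq} and put $f_{T}(u)=h(Tu)$. For large $T$ these functions are bounded by $2M$, and they vanish outside $[0,1]^{n}$.

The positive functions $T^{n}R(Tx)/V(T)$ converge to $m!\Vert x\Vert^{-\alpha m}$ for $x\neq0$. By~\eqref{kar}, their integrals over the ball $\Vert x\Vert\leq\sqrt{n}$ converge to the integral of the limit. By Scheff\'e's lemma they converge in $L_{1}$ on this ball. Hence, after rescaling, \eqref{key} becomes
\begin{equation}\label{energy}
D=m!\,J(f_{T})+o(1),\quad\text{where}\quad J(f)=\iint\frac{f(u)f(v)}{\Vert u-v\Vert^{\alpha m}}\,du\,dv.
\end{equation}
We show that each of~\eqref{riem} and $J(f_{T})\to0$ is equivalent to
\begin{equation}\label{weak}
\int_{[0,1]^{n}}f_{T}(u)\varphi(u)\,du\to0\quad\text{for all }\varphi\in L_{1}([0,1]^{n}).
\end{equation}
As the $f_{T}$ are uniformly bounded, it is enough to test~\eqref{weak} on a family of functions with dense linear span.

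The indicators of $[0,b)$, $b\in[0,1]^{n}$, form such a family. Put $b'_{l}=\min(a_{l},b_{l})$. The sets $T^{-1}\Pi$ and $T^{-1}\Pi'$ differ from $[0,a)$ by sets of measure $o(1)$. The cells of the lattice $T^{-1}\Z^{n}$ that meet the boundary of $[0,b')$ have total measure $O(1/T)$. So Assumption~\ref{a2} gives
\[
\int_{[0,b)}f_{T}(u)\,du=\int_{[0,b')}g^{*}(u)\,du-\frac{1}{T^{n}}\sum_{i\in[0,Tb')\cap\Z^{n}}g^{*}(i/T)+o(1).
\]
Thus~\eqref{riem} and~\eqref{weak} are equivalent.

Suppose that~\eqref{weak} holds. Then $\iint f_{T}(u)f_{T}(v)k(u,v)\,du\,dv\to0$ for products $k(u,v)=\varphi(u)\psi(v)$ of integrable functions and hence, by density, for all $k\in L_{1}([0,1]^{2n})$. Since $\alpha m<n$, we may take $k(u,v)=\Vert u-v\Vert^{-\alpha m}$. So $J(f_{T})\to0$.

For the converse we use the Fourier formula for the Riesz energy~\cite[Sections~5.9 and~5.10]{ll}: for every real bounded measurable $f$ with compact support,
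\[
J(f)=C_{1}\int|\hat f(\lambda)|^{2}\Vert\lambda\Vert^{\alpha m-n}\,d\lambda,
\]
where $\hat f$ is the Fourier transform of $f$ and $C_{1}>0$ depends only on $n$ and $\alpha m$. If $\varphi$ is infinitely differentiable with compact support, Plancherel's identity and the Cauchy--Schwarz inequality yield
\[
\Big|\int f_{T}(u)\varphi(u)\,du\Big|^{2}\leq C_{2}\,J(f_{T})\int|\hat\varphi(\lambda)|^{2}\Vert\lambda\Vert^{n-\alpha m}\,d\lambda,
\]
with $C_{2}$ independent of $T$. The last integral is finite, and such $\varphi$ are dense in $L_{1}$. Hence $J(f_{T})\to0$ implies~\eqref{weak}.
\end{proof}

The proof in~\cite{ao} relies on the convergence of Riemann sums when it replaces the lattice sum in its term $\hat I_{3}$ by an integral. This convergence does not follow from the assumptions stated there.

\begin{example}\label{ex}
Let $n\geq2$, let Assumption~{\rm\ref{a1}} hold with $0<\alpha<n/m$, and let $g$ be the indicator of $\{ri:r\geq0,\ i\in\Z^{n}\}$. Then $g(Tu)=g(u)$ and $g(T\one)=1$. So Assumption~{\rm\ref{a2}} holds with $g^{*}=g$, and the denominator of $D$ tends to infinity. However, $g=1$ on the lattice, while $g=0$ almost everywhere, since a countable union of rays has measure zero. For integer $T_{1}=\dots=T_{n}=T$ we get $f_{T}=-\chi_{[0,1]^{n}}$ almost everywhere, and~\eqref{energy} gives
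\[
D\to m!\,J(\chi_{[0,1]^{n}})>0.
\]
\end{example}

Now let $\Delta\subset\R^{n}$ be a bounded Jordan-measurable set and $\Delta(T)=\{Tu:u\in\Delta\}$.

\begin{theorem}\label{jordan}
Let Assumption~{\rm\ref{a1}} hold and $0<\alpha<n/m$. Let $g:\R^{n}\to\R$ be measurable with $g(T\one)\neq0$ for large $T$. Suppose that $g(Tu)/g(T\one)$ converges uniformly on $\Delta$ to a function $g^{*}$ that is Riemann integrable on $\Delta$. Then
\[
\lim_{T\to\infty}\frac{\E\Big[\int_{\Delta(T)}g(t)H_{m}(\xi(t))\,dt-\sum_{i\in\Delta(T)\cap\Z^{n}}g(i)H_{m}(\xi(i))\Big]^{2}}{T^{2n-\alpha m}g^{2}(T\one)L^{m}(T)}=0.
\]
\end{theorem}

\begin{proof}
Let $F=g^{*}$ on $\Delta$ and $F=0$ elsewhere. This function is bounded, has bounded support and is continuous almost everywhere. Take $p=g\chi_{\Delta(T)}/g(T\one)$ and $q(t)=p([t])$. Then $p(Tu)\to F(u)$ uniformly on $\R^{n}$, and Lemma~\ref{lem} applies with suitable $M$ and $c$. The ratio in the theorem equals $\E[\int Y(t)\,dt]^{2}/(T^{n}V(T))$, and
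\[
\frac{1}{T^{n}}\int|h(t)|\,dt=\int\big|F(u)-F([Tu]/T)\big|\,du+o(1)\to0
\]
by bounded convergence.
\end{proof}

\begin{remark}
Divide the sum and the integral in Theorem~{\rm\ref{main}} or~{\rm\ref{jordan}} by $T^{n-\alpha m/2}g(T\one)L^{m/2}(T)$. By Slutsky's lemma, if one of them converges weakly, then so does the other, to the same limit. For constant $g$ and rectangular $\Delta$, this is the step that leads from the non-central limit theorem of~{\rm\cite{lo}} to its additive version in~{\rm\cite[Section~4]{ao}}. A counterpart of Theorem~{\rm\ref{jordan}} for piecewise smooth windows, with the sum taken over a slightly larger set of lattice points, is~{\rm\cite[Theorem~4.2]{ao2}}.
\end{remark}

\section{Conclusion}
For $0<\alpha<n/m$ and Riemann integrable limit weights, the theorem of Alodat and Olenko follows by integrating inequality~\eqref{point}. The same inequality leads to the exact condition~\eqref{riem} for bounded measurable limit weights and covers Jordan-measurable windows. Gaussianity was used only through the covariance formula~\eqref{cov}.

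The following questions are not treated here:
\begin{itemize}
\item the exact order of $D$ for smooth weights and covariances;
\item unbounded limit weights $g^{*}$;
\item oscillating covariances, for which the relation $\omega=o(R)$ fails.
\end{itemize}

\end{document}
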